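\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Searcher Competition with Complementary Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how a validator and searchers divide the value of a block when bundles can be complements. For submodular values, the core is known to consist of the allocations that pay each searcher at most her marginal contribution. We generalize this result to monotone values, in terms of the size of \emph{teams}: groups that the validator, given some other bundles and at some prices, wants either completely or not at all. Submodularity says that there is no team of two.

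We show that the core of every submarket is determined by the marginal contributions of groups of at most $d$ searchers if and only if no team of searchers has between $d+1$ and $2d$ members. If teams of bundles have at most $d$ members and each bundle needs at most $r$ searchers, then paying every searcher up to a fraction $1/(dr)$ of her marginal contribution is in the core, however many bundles she controls. Both $2d$ and $1/(dr)$ are best possible. For bundles with additive values and single owners, one bundle per opportunity, a gas limit, and integer gas use between $1$ and $L$, the best guaranteed fraction is exactly $1/(2L-1)$.
\end{abstract}

\section{Introduction}

The validator of a blockchain decides what goes into the next block, and searchers offer it bundles of transactions that exploit arbitrages, liquidations and similar opportunities,~\cite{daian}. Mamageishvili, Schlegel, Sudakov and Sui~\cite{MSSS} use the core to predict how the resulting maximal extractable value (MEV) is divided. Their main result, \cite[Proposition 1]{MSSS}, assumes that block value is submodular in the set of searchers. It states that the core is then a box: each searcher receives anything between zero and her marginal contribution, and the validator keeps the rest.

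Ordinary features of block building violate submodularity. Two orders may be worth something only if they are settled against each other. Under a gas limit, two small bundles may displace a large one that neither could displace alone. Marginal contributions remain upper bounds in these markets, but with $n$ searchers their sum can exceed what the searchers can actually obtain by a factor of $n$.

In this paper, we replace submodularity by a parameter that is defined for every monotone value function. A set of bundles is a \emph{team} if, with some other bundles already available, there are prices at which the validator's best choices are exactly to buy all of it and to buy none of it. A function is submodular precisely when it has no team of two.

Our first result (Proposition~\ref{exact}) is an exact description of the core. As in~\cite{MSSS}, identify each searcher with her bundle. If no team has between $d+1$ and $2d$ members, then an allocation is in the core exactly when no group of at most $d$ searchers is paid more than its joint marginal contribution. The condition is also necessary for this description to hold in all submarkets, and $2d$ cannot be lowered. The case $d=1$ is the result of~\cite{MSSS}. For fixed $d$, the least revenue of the validator is the value of a linear program of polynomial size.

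Our second result (Proposition~\ref{shares}) concerns searchers who control many bundles. Small teams of bundles can then link arbitrarily many searchers, and testing membership in the core is coNP-hard already for teams of two. Nevertheless, the core contains a large box. If teams of bundles have at most $d$ members and each bundle needs at most $r$ searchers, then all searchers can simultaneously be paid a fraction $1/(dr)$ of their marginal contributions. This fraction is optimal, and it depends neither on the number of searchers nor on the number of their bundles. We also determine all unequal fractions that can be guaranteed in this class of markets. The case $d=r=1$ is again the result of~\cite{MSSS}.

We then turn to bundles with additive values and single owners. A mixture of first-price and Vickrey--Clarke--Groves (VCG) payments selects a core allocation and gives a truthful searcher at least $1/d$ of what any other report would give. With one bundle per opportunity, a gas limit, and integer gas use between $1$ and $L$, we show that $d\le 2L-1$, and that this is sharp. The capacity constraint of~\cite{MSSS} is the case $L=1$. We also identify the teams created by pairwise conflicts, and show that matching orders in pairs gives $d\le2$. Finally, we describe the core with several dispensable proposers, which corrects a statement in~\cite{MSSS}.

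\subsection{Glossary of Terms}

We use the following terms.
\begin{enumerate}
\item {\bf Validator, Proposer:} The party entitled to publish the block. It is \emph{passive} if it values a block only through the payments it receives.
\item {\bf Bundle:} One or more transactions that enter a block as a unit.
\item {\bf Searcher:} Any party who can withhold a bundle. This includes order flow providers, so a bundle made of a private order and a trade following it may need two searchers.
\item {\bf Gas limit:} An upper bound on the total resources used by the bundles in a block.
\end{enumerate}

\subsection{Related Literature}

The closest work is~\cite{MSSS}, whose model is related to that of~\cite{bahrani}. Its description of the core has counterparts for big boss games,~\cite{muto}, and for package auctions. \cite{BO} show that the VCG payoffs are in the core exactly when buyers are substitutes, and \cite{AM} show that this holds in every submarket exactly when the value is submodular in the bidders. These results correspond to our case $d=1$. Recent work on searchers, such as~\cite{boost,sarenche}, designs particular mechanisms.

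Without submodularity, core payments are usually computed by constraint generation,~\cite{DR}. Conflict graphs are used in~\cite{bunz} to speed this up, and in~\cite{fritsch} to find auctions with a single effective core constraint. \cite{KK} introduce a supermodularity ratio, which in our terms is the largest common fraction of the marginal contributions that lies in the core of every submarket. Their general lower bound is the reciprocal of the number of removable bidders, here $1/n$. We obtain $1/(dr)$. The link between core payoffs and gains from misreporting is due to~\cite{DR,DM}.

Teams are a conditional version of the vital coalitions of~\cite{gillies}, see also~\cite{SS}, and Lemma~\ref{improve} adapts the classical fact that vital coalitions determine the core. Geometrically, a team is an edge between two nested sets in the demand complex of~\cite{BK}. The near-substitutes condition of~\cite{NV} bounds the length of all edges. We restrict only the nested ones, which is why our first level contains every submodular function. Other hierarchies starting from submodularity are the supermodular degree,~\cite{FI}, and the supermodular width,~\cite{CTZ}. Both can be arbitrarily large when teams have two members (Remark~\ref{width}).

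Our proofs borrow three further ideas. Lemma~\ref{split} uses the principle that a second-best vertex of a polytope is adjacent to a best one, as in~\cite{murty}. The last step of Proposition~\ref{shares} is a greedy charging argument in the style of~\cite{chvatal}. Proposition~\ref{gas} uses the partial-sum bound for minimal zero-sum sequences,~\cite{lambert}. To our knowledge, the criterion in Proposition~\ref{exact} for $d\ge2$, Lemma~\ref{path} and Proposition~\ref{shares} are new.

\section{Examples and Model}

We begin with three markets that are not submodular, and then give the definitions.

\subsection{Examples}

In the first example, a block has room for two units of gas, and each of three searchers has one bundle.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $s_1$ & $s_2$ & $s_3$\\
\hline
gas & $1$ & $1$ & $2$\\
\hline
value & $2$ & $2$ & $3$\\
\hline
\end{tabular}
\end{center}
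The best block is worth $4$, and $s_1$ and $s_2$ each have marginal contribution $1$. Paying both in full leaves $2$ for the validator, who can do better with $s_3$.

In the second example, three searchers compete for one opportunity. Each can extract $2$ alone, and a route that needs all three extracts $3$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
number of searchers & $0$ & $1$ & $2$ & $3$\\
\hline
value & $0$ & $2$ & $2$ & $3$\\
\hline
\end{tabular}
\end{center}
The marginal contributions add up to the whole value, so they guarantee the validator nothing.

In the third example, $n\ge3$ searchers sit on a ring. Any two neighbours hold the two legs of a trade worth $1$, and each leg is a separate bundle. Every bundle has only one complement, but the trades connect all searchers. The block is worth $n$, and the marginal contributions add up to $2n$.

\subsection{Model}

Let $E$ be a finite set of bundles, and let $f(X)\ge0$ be the value of the best block that can be built from $X\subseteq E$. Throughout, $f$ is monotone. We write $f(X\mid A):=f(A\cup X)-f(A)$, and $q(X):=\sum_{e\in X}q_e$ for a vector $q$.

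The players are a validator $V$ and a set $\mathcal S$ of $n$ searchers. Searcher $i$ is needed for the bundles in a set $D_i\subseteq E$, and $D(G):=\bigcup_{i\in G}D_i$. A coalition without $V$ is worth $0$, and the coalition of $V$ and $S\subseteq\mathcal S$ is worth
$$\bar v(S):=f\big(E\setminus D(\mathcal S\setminus S)\big).$$
Ownership is \emph{exclusive} if the sets $D_i$ partition $E$. It is \emph{simple} if $E=\mathcal S$ and $D_i=\{i\}$, so that $f=\bar v$. Every game of~\cite{MSSS} can be written with simple ownership.

The marginal contributions of a group $G$ and of a searcher $i$ are
$$\Delta(G):=\bar v(\mathcal S)-\bar v(\mathcal S\setminus G),\qquad \mu_i:=\Delta(\{i\}).$$
We describe an allocation by a vector $x\in\mathbb R_+^{\mathcal S}$, with the validator receiving the remainder $x_V=\bar v(\mathcal S)-x(\mathcal S)$. It is in the \emph{core} if every coalition receives at least its worth, that is, if
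\begin{equation}\label{core}
x(G)\le\Delta(G)\qquad\text{for all }G\subseteq\mathcal S.
\end{equation}
The inequality $x_V\ge0$ follows from~\eqref{core} and is not imposed separately. Let $U$ be the maximum of $x(\mathcal S)$ over the core. The least core revenue of the validator is $\bar v(\mathcal S)-U$.

\begin{definition}
A nonempty set $T\subseteq E\setminus A$ is a \emph{team over} $A$ if there are prices $q\in\mathbb R^T$ with
$$q(T)=f(T\mid A)\qquad\text{and}\qquad q(R)>f(R\mid A)\quad\text{for all }\emptyset\ne R\subsetneq T.$$
It is a \emph{team} if it is a team over some $A$.
\end{definition}

Every singleton is a team. If $|T|\ge2$, monotonicity forces the prices to be positive. By linear programming duality, such a $T$ fails to be a team over $A$ exactly when
$$f(T\mid A)\le\sum_{\emptyset\ne R\subsetneq T}\alpha_R f(R\mid A)$$
for some $\alpha\ge0$ with $\sum_{R\ni e}\alpha_R=1$ for all $e\in T$. For a pair this reads $f(\{a,b\}\mid A)\le f(\{a\}\mid A)+f(\{b\}\mid A)$. Hence $f$ is submodular if and only if it has no team of two.

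We need two lemmas. The first says that if a purchase can be improved by adding bundles, or by dropping bundles, then a team suffices.

\begin{lemma}\label{improve}
Let $A\subseteq C\subseteq E$ and $q\in\mathbb R^E$.
\begin{enumerate}
\item[(a)] If $f(K\mid A)\le q(K)$ for every $K\subseteq C\setminus A$ that is a team over $A$, then this holds for every $K\subseteq C\setminus A$.
\item[(b)] If $q(K)\le f(K\mid C\setminus K)$ for every $K\subseteq C$ that is a team over $C\setminus K$, then this holds for every $K\subseteq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
In either part, let $K$ be an inclusion-minimal set violating the inequality, say by $\gamma>0$. It suffices to show that $K$ is a team of the stated kind. Let $\emptyset\ne R\subsetneq K$.

For (a), put $q'_e=q_e+\gamma/|K|$. Then $q'(K)=f(K\mid A)$ and $q'(R)>q(R)\ge f(R\mid A)$.

For (b), put $q'_e=q_e-\gamma/|K|$ and $R'=K\setminus R$. Then $q'(K)=f(K\mid C\setminus K)$ and $q'(R')<q(R')\le f(R'\mid C\setminus R')$. Subtracting gives $q'(R)>f(R\mid C\setminus K)$.
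\end{proof}

The second lemma says that every team with at least two members is the union of two smaller teams.

\begin{lemma}\label{split}
If $T$ is a team over $A$ and $|T|\ge2$, then $T$ can be partitioned into a team $R$ over $A$ and a team $R'$ over $A\cup R$. Consequently, if no team has between $d+1$ and $2d$ members, where $d\ge1$, then no team has more than $d$ members.
\end{lemma}
\begin{proof}
Let $q$ be prices for $T$, and put $\sigma(X)=q(X)-f(X\mid A)$. Then $\sigma$ vanishes at $\emptyset$ and $T$ and is positive on all other subsets of $T$. Among these other subsets, let $R$ minimize $\sigma$. Put $\gamma=\sigma(R)>0$ and $R'=T\setminus R$.

Lower each price in $R$ by $\gamma/|R|$. For $X\subseteq R$, the new price of $X$ exceeds $f(X\mid A)$ by
$$\sigma(X)-\gamma|X|/|R|.$$
This is zero for $X=R$ and positive for $\emptyset\ne X\subsetneq R$, so $R$ is a team over $A$.

Raise each price in $R'$ by $\gamma/|R'|$. For $X\subseteq R'$, the new price of $X$ exceeds $f(X\mid A\cup R)$ by
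$$\sigma(R\cup X)-\gamma+\gamma|X|/|R'|.$$
This is zero for $X=R'$ and positive for $\emptyset\ne X\subsetneq R'$, so $R'$ is a team over $A\cup R$.

Finally, a smallest team with more than $d$ members splits into two teams with at most $d$ members each. It therefore has at most $2d$ members.
\end{proof}

Bounds on team size survive the addition of any submodular source of value.

\begin{observation}
If $h$ is monotone and submodular, then every team of $f+h$ is a team of $f$.
\end{observation}
\begin{proof}
Let $T$ be a team of $f+h$ over $A$, with prices $q$. Add the members of $T$ to $A$ in some order, and let $z_e$ be the increase in $h$ caused by $e$. Then $z(T)=h(T\mid A)$, and submodularity gives $z(R)\le h(R\mid A)$ for $R\subseteq T$. The prices $q-z$ make $T$ a team of $f$.
\end{proof}

\section{Analysis}

The first main result determines when groups of bounded size describe the core. A \emph{submarket} is the restriction of $\bar v$ to the subsets of some $N\subseteq\mathcal S$, where $N=\mathcal S$ is allowed.

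\begin{proposition}\label{exact}
Let ownership be simple, let $\bar v$ be monotone, and let $d\ge1$ be an integer. The following are equivalent.
\begin{enumerate}
\item[(a)] No team has between $d+1$ and $2d$ members.
\item[(b)] No team has more than $d$ members.
\item[(c)] The core of every submarket $N$ consists exactly of the vectors $x\in\mathbb R_+^N$ with
$$x(K)\le\bar v(N)-\bar v(N\setminus K)\qquad\text{for all }K\subseteq N\text{ with }|K|\le d.$$
\end{enumerate}
For every $d$, the equivalence fails if $2d$ is replaced by $2d-1$.
\end{proposition}
\begin{proof}
Lemma~\ref{split} shows that (a) and (b) are equivalent. Lemma~\ref{improve}(b), with $C=N$ and prices $x$ on $N$, shows that (b) implies (c).

Suppose that (b) fails. Let $T$ be a team over $A$ with $|T|>d$ and prices $q$, which are positive. Consider the submarket $N=A\cup T$, and compute $\Delta$ in it. Then $\Delta(T)=q(T)$, while for $\emptyset\ne R\subsetneq T$,
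$$\Delta(R)=f(T\mid A)-f(T\setminus R\mid A)>q(T)-q(T\setminus R)=q(R).$$
Put $x=(1+\varepsilon)q$ on $T$ and $x=0$ on $A$, with $\varepsilon>0$ small. If $|K|\le d$, then $K\cap T\ne T$, and so $x(K)=x(K\cap T)\le\Delta(K\cap T)\le\Delta(K)$. However, $x(T)>\Delta(T)$. Thus (c) fails.

For the last claim, take $2d$ searchers and $\bar v(S)=\phi(|S|)$, where $\phi(k)=\lfloor k/d\rfloor$ for $k<2d$ and $\phi(2d)=2+1/d$. Equal prices make $\mathcal S$ a team over $\emptyset$, so (b) fails. Suppose that $T$ is a team over $A$ with $d<|T|<2d$. Put $a=|A|$ and $b=|A\cup T|$, so that $a<d<b$. Averaging the defining inequalities over the subsets of $T$ of size $d-a$ gives
$$\frac{d-a}{b-a}\,\phi(b)>1.$$
This is false if $b<2d$, because then $\phi(b)=1$. If $b=2d$, then $a\ge1$, and the left side is at most $\frac{(d-1)(2d+1)}{(2d-1)d}<1$. Hence no such team exists.
\end{proof}

Under these conditions, linear programming duality gives the least revenue of the validator as
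$$\bar v(\mathcal S)-\min\Big\{\sum_{1\le|K|\le d}\alpha_K\Delta(K):\ \alpha\ge0,\ \sum_{K\ni i}\alpha_K\ge1\text{ for all }i\in\mathcal S\Big\}.$$
For fixed $d$, this requires $O(n^d)$ values of $\bar v$.

In the first two examples, the three searchers do not form a team, since their stand-alone values add up to more than the block value. So the proposition applies with $d=2$. In the first example, the core is given by $x_1+x_2\le1$ and $x_3=0$, and the validator obtains at least $3$. In the second, it is given by $x_i+x_j\le1$ for $i\ne j$, and the validator obtains at least $3/2$.

In the third example, teams of bundles have at most two members. But if we treat searchers as the units, then prices of $1$ make the whole ring a team. The rest of this section shows what small teams of \emph{bundles} imply. The main step bounds the contribution of one bundle, in any later context, by the best ratio of value to weight available now.

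\begin{lemma}\label{path}
Let $w\in\mathbb R_+^E$ satisfy $w(K)\le1$ for every team $K$. Let $A\subseteq E$ and $t\ge0$ satisfy $f(X\mid A)\le t\,w(X)$ for all $X\subseteq E\setminus A$. Then
$$f(\{b\}\mid C)\le t\qquad\text{whenever }A\subseteq C\subseteq E\text{ and }b\in E\setminus C.$$
\end{lemma}
\begin{proof}
We raise the price of $b$ while lowering all other prices to zero, in such a way that no team containing $b$ becomes cheaper. Put $C^+=C\cup\{b\}$. For $s\in[0,t]$, let $q^s_e=sw_e$ for $e\ne b$, and let $q^s_b=sw_b+t-s$. Then
\begin{equation}\label{price}
q^s(X)=t-s\big(1-w(X)\big)\qquad\text{whenever }b\in X.
\end{equation}
Call a pair $(Y,s)$ with $A\subseteq Y\subseteq C$ and $s\in[0,t]$ \emph{stable} if
\begin{equation}\label{stable}
f(X\mid Y)\le q^s(X)\qquad\text{for all }X\subseteq C^+\setminus Y.
\end{equation}
By assumption, $(A,t)$ is stable. Choose an inclusion-maximal $Y$ that occurs in a stable pair. For this $Y$, choose the least $s$ such that $(Y,s)$ is stable. It exists because the conditions~\eqref{stable} are closed.

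For nonempty $X\subseteq C\setminus Y$, inequality~\eqref{stable} is strict. Indeed, if equality held, then every $X'\subseteq C^+\setminus(Y\cup X)$ would satisfy
$$f(X'\mid Y\cup X)=f(X\cup X'\mid Y)-q^s(X)\le q^s(X').$$
So $(Y\cup X,s)$ would be stable, contrary to the choice of $Y$.

Suppose that $s>0$, and take $s'\in[0,s)$ close to $s$. By strictness, \eqref{stable} holds at $s'$ for all sets that avoid $b$. For a team $K\subseteq C^+\setminus Y$ containing $b$, we have $q^{s'}(K)\ge q^s(K)$ by~\eqref{price} and $w(K)\le1$. So \eqref{stable} holds at $s'$ for these teams too. By Lemma~\ref{improve}(a), the pair $(Y,s')$ is stable, contrary to the choice of $s$.

Hence $s=0$. By monotonicity, \eqref{stable} and~\eqref{price},
$$f(C^+)-f(C)\le f(C^+)-f(Y)\le q^0(C^+\setminus Y)=t.$$
\end{proof}

The second main result holds for every monotone value function and every pattern of ownership.

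\begin{proposition}\label{shares}
Let $f$ be monotone, and let $y\in\mathbb R_+^{\mathcal S}$ satisfy
$$\sum_{i\in\mathcal S}y_i\,|D_i\cap K|\le1\qquad\text{for every team }K\subseteq E.$$
Then every $x$ with $0\le x_i\le y_i\mu_i$ for all $i$ is in the core.
\end{proposition}
\begin{proof}
We show that $\sum_{i\in G}y_i\mu_i\le\Delta(G)$ for each $G\subseteq\mathcal S$. Since $\Delta$ is monotone, we may assume that $y_i>0$ for all $i\in G$. Put
$$w_e=\sum_{i\in G:\ e\in D_i}y_i.$$
Then $w$ is positive on $D(G)$, and $w(K)\le1$ for every team $K$.

Start from $A_0=E\setminus D(G)$. As long as $A_{k-1}\ne E$, choose a nonempty $X_k\subseteq E\setminus A_{k-1}$ that maximizes
$$\tau_k=\frac{f(X_k\mid A_{k-1})}{w(X_k)},$$
and put $A_k=A_{k-1}\cup X_k$. Give each $e\in X_k$ the label $t_e=\tau_k\ge0$. Summing over the rounds,
\begin{equation}\label{total}
\sum_{e\in D(G)}w_et_e=f(E)-f(A_0)=\Delta(G).
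\end{equation}

Fix $i\in G$. Add the bundles of $D_i$ to $E\setminus D_i$ one at a time, in the order of their rounds. When a bundle $e\in X_k$ is added, the current set contains $A_{k-1}$. By the choice of $X_k$, Lemma~\ref{path} applies with $A=A_{k-1}$ and $t=\tau_k$. So this step increases $f$ by at most $t_e$, and therefore
$$\mu_i=f(E)-f(E\setminus D_i)\le\sum_{e\in D_i}t_e.$$
Multiplying by $y_i$, summing over $i\in G$, and using~\eqref{total} gives $\sum_{i\in G}y_i\mu_i\le\Delta(G)$.
\end{proof}

This determines exactly which shares of the marginal contributions can be guaranteed.

\begin{corollary}\label{box}
Fix $\mathcal S$ and integers $d,r\ge1$. Consider the markets in which no team of bundles has between $d+1$ and $2d$ members and each bundle lies in at most $r$ of the sets $D_i$. For $y\in\mathbb R_+^{\mathcal S}$, the allocation $(y_i\mu_i)_{i\in\mathcal S}$ is in the core of every such market if and only if $y(G)\le1$ whenever $|G|\le dr$. In particular, in every such market
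$$\prod_{i\in\mathcal S}\Big[0,\frac{\mu_i}{dr}\Big]\ \subseteq\ \mathrm{core}\ \subseteq\ \prod_{i\in\mathcal S}[0,\mu_i],
\qquad\text{and}\qquad
\frac1{dr}\sum_{i\in\mathcal S}\mu_i\le U\le\sum_{i\in\mathcal S}\mu_i.$$
\end{corollary}
\begin{proof}
Put $k=dr$. By Lemma~\ref{split}, every team $K$ has $\sum_i|D_i\cap K|\le r|K|\le k$. Proposition~\ref{shares} with all shares equal to $1/k$ gives the first inclusion, and~\eqref{core} gives the second. The bounds on $U$ follow.

Suppose that $y(G)\le1$ whenever $|G|\le k$. Let $\theta$ be the $k$-th largest share, or $0$ if $n<k$. Then $k\theta+\sum_i(y_i-\theta)_+\le1$, since the left side is the sum of the $\min\{k,n\}$ largest shares. For any $G$, we have $\sum_{i\in G}\mu_i\le k\Delta(G)$ by the first inclusion, and $\mu_i\le\Delta(G)$ for $i\in G$. Hence
$$\sum_{i\in G}y_i\mu_i\le\theta\sum_{i\in G}\mu_i+\sum_{i\in G}(y_i-\theta)_+\,\mu_i\le\Delta(G).$$

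Conversely, let $y(G)>1$ with $|G|\le dr$. Split $G$ into at most $d$ groups of at most $r$ searchers, and create one bundle for each group that needs all its members. Let $f$ be $1$ if all these bundles are present and $0$ otherwise. Then $\mu_i=\Delta(G)=1$ for $i\in G$, so~\eqref{core} fails.
\end{proof}

In the third example, the corollary allows every searcher to receive $\mu_i/2=1$, which exhausts the block value. In general, an efficient exact test like that of Proposition~\ref{exact} cannot be expected once searchers own several bundles.

\begin{observation}
Testing membership in the core is coNP-hard, even if ownership is exclusive, teams of bundles have at most two members, and $f$ is computable in polynomial time.
\end{observation}
\begin{proof}
It is NP-hard to decide whether a $\rho$-regular graph has a clique of a given size $k$, where $2\le k<\rho$. This follows by taking complements from the hardness of independent set in cubic graphs,~\cite[problem GT20]{GJ}. Let the graph have $n$ vertices and $m$ edges, and put $\gamma=\rho k-\binom k2$ and $\theta=(\gamma+\frac12)/k$. Any $k+1$ vertices touch at least $\gamma+\rho-k\ge\gamma+1$ edges, so $\gamma<m$.

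The vertices are the searchers. Each edge gives a pair of bundles, one for each endpoint. Let $c(X)$ count the pairs contained in $X$, and put
$$f(X)=c(X)+n\theta\min\{c(X),m-\gamma\}.$$
Since $f$ is a concave function of $c$, we have $f(T\mid A)\le\sum_Pf(T\cap P\mid A)$, where $P$ ranges over the pairs. So no team meets two pairs.

If $G$ touches $u$ edges, then $\Delta(G)=u+n\theta(u-\gamma)_+$. Consider $x_i=\theta$ for all $i$. If $|G|>k$, then $\Delta(G)\ge n\theta\ge x(G)$. If $|G|<k$, then $u\ge|G|(\rho-\frac{k-2}2)\ge x(G)$. If $|G|=k$, then $x(G)=\gamma+\frac12$, while $\Delta(G)$ equals $\gamma$ for a clique and is at least $\gamma+1$ otherwise. Thus $x$ is in the core exactly when there is no clique of size $k$.
\end{proof}

\subsection{Implementation}

Suppose now that the validator is passive, ownership is exclusive, and each bundle $e$ has a privately known value $v_e\ge0$ to its owner. A \emph{block rule} is a family $\mathcal F\subseteq2^E$ of feasible blocks that contains all singletons and is closed under taking subsets. Values add up, so that
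$$f(X)=\max\{v(B):B\in\mathcal F,\ B\subseteq X\}.$$
A \emph{team of $\mathcal F$} is a set that is a team for some $v\ge0$, and $d(\mathcal F)$ is the largest size of such a set. A block is \emph{optimal} if it maximizes $v(B)$ over $\mathcal F$. We call $K$ \emph{all-or-nothing} for $v$ if $\{B\cap K:B\text{ optimal}\}=\{\emptyset,K\}$.

\begin{lemma}\label{aon}
A nonempty set $K$ is a team of $\mathcal F$ if and only if it is all-or-nothing for some $v\ge0$.
\end{lemma}
\begin{proof}
A singleton is a team, and it is all-or-nothing for $v=0$. Let $|K|\ge2$.

Suppose that $K$ is a team over $A$ for values $v$, with prices $q$. For $e\in K$,
$$0<q_e=q(K)-q(K\setminus\{e\})<f(K\mid A)-f(K\setminus\{e\}\mid A)\le v_e.$$
Let $v'$ equal $v-q$ on $K$, $v$ on $A$, and $0$ elsewhere. A block $B$ with $B\cap K=R$ has
$$v'(B)\le f(A\cup R)-q(R)\le f(A),$$
and the last inequality is strict unless $R\in\{\emptyset,K\}$. A block attaining $f(A)$ has $v'$-value $f(A)$ and avoids $K$. A block $B$ attaining $f(A\cup K)$ has $v'(B)=f(A)+q(K\setminus B)$, so it contains $K$ and is optimal for $v'$. Thus $K$ is all-or-nothing for $v'$.

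Conversely, let $K$ be all-or-nothing for $v$. Add $1$ to the values in $K$, let $f'$ be the resulting function, and put $A=E\setminus K$. For $R\subseteq K$,
$$f'(A\cup R)-|R|=\max\{v(B)-|R\setminus B|:B\in\mathcal F,\ B\cap K\subseteq R\}.$$
This is maximized exactly at $R=\emptyset$ and $R=K$. So prices of $1$ make $K$ a team over $A$.
\end{proof}

A mechanism is \emph{core-selecting} if it chooses an optimal block and payments that give a core allocation, both with respect to the reported values. The next result shows that, with simple ownership, Proposition~\ref{shares} is exact for each individual block rule.

\begin{proposition}\label{implementation}
Let $\mathcal F$ be a block rule and $d=d(\mathcal F)$.
\begin{enumerate}
\item[(a)] Let ownership be exclusive. The mechanism that chooses an optimal block $B^*$ for the reported values and charges $p_i=v(B^*\cap D_i)-\mu_i/d$ is core-selecting. Whatever the others report, truthful reporting gives a searcher at least $1/d$ of the utility of any other report.
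\item[(b)] Let ownership be simple. For $y\ge0$, the allocation $(y_i\mu_i)_i$ is in the core for all values if and only if $y(K)\le1$ for every team $K$ of $\mathcal F$. Moreover, no core-selecting mechanism has the guarantee in (a) with a fraction larger than $1/d$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), the reported utilities $\mu_i/d$ are in the core by Corollary~\ref{box}. The payment $p_i$ is at least the VCG payment $v(B^*\cap D_i)-\mu_i$. So no report earns more than it would under VCG. Since VCG is truthful, this is at most the marginal contribution computed with the searcher's true values. Truthful reporting earns $1/d$ of that amount.

For (b), sufficiency is Proposition~\ref{shares}. Let $K$ be a team of $\mathcal F$. By Lemma~\ref{aon}, it is all-or-nothing for some values, with optimum $W$, say. Add $\varepsilon/|K|$ to the value of each member of $K$, where $\varepsilon>0$ is so small that previously non-optimal blocks stay below $W$. The optimum becomes $W+\varepsilon$, and removing any nonempty part of $K$ reduces it to $W$. Thus $\mu_i=\Delta(K)=\varepsilon$ for $i\in K$, and~\eqref{core} requires $y(K)\le1$.

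Now let $|K|=d$. For small $\varepsilon$, all new values in $K$ are at least $\varepsilon$. This is clear for $d=1$. For $d\ge2$, the old values in $K$ are positive, since a member of value zero could be dropped alone from an optimal block. A core-selecting mechanism gives some $i\in K$ utility at most $\varepsilon/d$. If she lowers her report by $\varepsilon-\eta$, where $0<\eta<\varepsilon$, then she is still in every optimal block and pays at most her report. Her utility is then at least $\varepsilon-\eta$. Let $\eta\to0$.
\end{proof}

The payment in (a) puts weight $1/d$ on the VCG payment and weight $1-1/d$ on the winning bids. Given $d$, it is computed by building $n+1$ optimal blocks, as for VCG.

\section{Gas Limits, Conflicts and Matched Orders}

We now bound the teams in three settings. In the first, each bundle targets one opportunity and uses an integer amount of gas between $1$ and $L$. A block is feasible if it has at most one bundle per opportunity and respects a gas limit, which each single bundle meets. Bundles for the same opportunity may differ in both value and gas.

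\begin{proposition}\label{gas}
Every such block rule has $d(\mathcal F)\le2L-1$, and for each $L$ equality is attained. Hence, with exclusive ownership, the allocation $x_i=\mu_i/(2L-1)$ is always in the core, and no larger fraction can be guaranteed.
\end{proposition}
\begin{proof}
Let $K$ be all-or-nothing for some values, with $|K|\ge2$. Choose optimal blocks $B_0$ and $B_1$ with $B_0\cap K=\emptyset$ and $K\subseteq B_1$, such that the set $I$ of opportunities on which they differ is as small as possible. The members of $K$ target distinct opportunities in $I$, so $|K|\le|I|$. For $a\in I$, let $\delta_a\in\{-L,\dots,L\}$ be the gas that $B_1$ spends on $a$ minus the gas that $B_0$ spends on $a$.

No nonempty $J\subsetneq I$ has $\delta(J)$ in the closed interval between $0$ and $\delta(I)$. Otherwise, exchange the choices of $B_0$ and $B_1$ on $J$. The gas used by each new block lies between that of $B_0$ and that of $B_1$, so both are feasible. Their total value is unchanged, so both are optimal. The block obtained from $B_0$ contains all or none of $K$. It can therefore replace $B_1$ or $B_0$, respectively, which makes $I$ smaller.

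In particular, the $\delta_a$ are nonzero and take both signs. Let $\beta$ be the largest and $-\alpha$ the smallest. We claim that $|I|\le\alpha+\beta$. The claim is unaffected by reversing all signs, so for its proof assume $\delta(I)\ge0$. List the terms, beginning with a positive one. After a nonempty proper initial segment, the partial sum is either negative or greater than $\delta(I)$. In the first case a positive term remains, and in the second a negative term remains. Take such a term next. The partial sums $P_0=0,P_1,\dots,P_{|I|-1}$ then lie in $\{1-\alpha,\dots,\beta\}$. They are distinct, since a repetition would give a nonempty $J\subsetneq I$ with $\delta(J)=0$. This proves the claim.

Return to the original signs. If $\alpha<L$, then $|K|\le|I|\le2L-1$. If $\alpha=L$, then $B_1$ has no bundle for some opportunity in $I$, so $|K|\le|I|-1\le2L-1$. By Lemma~\ref{aon}, $d(\mathcal F)\le2L-1$.

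Equality is trivial for $L=1$. For $L\ge2$, let the gas limit be $L^2$. Take $L$ opportunities that each have a large bundle, with gas $L$ and value $L+1$, and a small bundle, with gas $1$ and value $2$. Take $L-1$ further opportunities that each have one bundle, with gas $L$ and value $L$. The value of a block is its gas plus the number of opportunities of the first kind that it serves. So a block is optimal exactly when it serves all $L$ of these and uses all the gas. If it has $j$ small bundles and $k$ further bundles, this means $j(L-1)=kL$. Hence $(j,k)$ is $(0,0)$ or $(L,L-1)$, and the $2L-1$ small and further bundles are all-or-nothing.

The statements about the core follow from Corollary~\ref{box} and Proposition~\ref{implementation}(b).
\end{proof}

This bound is informative when bundle sizes are small multiples of a common unit. The example shows that no fraction independent of $L$ can be guaranteed.

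In the second setting, conflicts are given by a graph on $E$, and the feasible blocks are its independent sets.

\begin{proposition}
A nonempty set $K$ is a team of this block rule if and only if it lies within one side of a connected induced bipartite subgraph.
\end{proposition}
\begin{proof}
We use Lemma~\ref{aon} and may assume $|K|\ge2$. Let $K$ be all-or-nothing, and let $B_0$ and $B_1$ be optimal blocks containing none and all of $K$. Let $C$ be a component of the bipartite graph induced by $B_0\triangle B_1$ that meets $K$. The sets $B_0\triangle C$ and $B_1\triangle C$ are independent and have the same total value as $B_0$ and $B_1$, so both are optimal. The first meets $K$, hence contains it. Thus $K\subseteq C\cap B_1$.

Conversely, let $K$ lie in one side of a connected induced bipartite subgraph $C$. Give each vertex of $C$ its degree in $C$ as its value, and give all other vertices value $0$. The value of an independent set is the number of edges of $C$ that it meets. By connectedness, it is optimal exactly when its intersection with $C$ is one of the two sides. So $K$ is all-or-nothing.
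\end{proof}

Thus $d(\mathcal F)=1$ exactly when there is no induced path on three vertices, that is, when the graph is a disjoint union of cliques. This is the model of separate opportunities in~\cite{MSSS}.

In the third setting, the bundles are orders that create value when they are settled in pairs. They are the vertices of a graph with nonnegative edge weights. The value $f(X)$ is the largest weight of a matching inside $X$ with at most $\ell$ edges, for a given capacity $\ell$.

\begin{proposition}\label{matching}
In a market of matched orders, every team has at most two members.
\end{proposition}
\begin{proof}
Let $K$ be a team over $A$ with $|K|\ge2$ and prices $q>0$. Define the net weight of a matching in $A\cup K$ as its weight minus the prices of the members of $K$ that it covers. As in Lemma~\ref{aon}, among matchings with at most $\ell$ edges the largest net weight is $f(A)$, and every maximizer covers all or none of $K$. Moreover, there are maximizers $M_0$ and $M_1$ covering none and all of $K$, respectively.

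Fix $e\in K$. It is an end of a path component $P$ of $M_0\triangle M_1$. This path has equally many edges from both matchings, or one more from $M_1$. If it has one more from $M_1$ and $|M_1|\le|M_0|$, then some other component has one more edge from $M_0$, and we add that component to $P$. All its vertices are covered by $M_0$, so it avoids $K$.

Now $M_0\triangle P$ and $M_1\triangle P$ are matchings with at most $\max\{|M_0|,|M_1|\}$ edges. Their total net weight is that of $M_0$ and $M_1$, so both are maximizers. The first covers $e$ and at most one other member of $K$. Hence $|K|\le2$.
\end{proof}

With one order per searcher, the core is therefore given by $0\le x_i\le\mu_i$ and $x_i+x_j\le\Delta(\{i,j\})$ for $i\ne j$. With any exclusive ownership, it contains $(\mu_i/2)_i$.

\begin{remark}\label{width}
These markets have unbounded supermodular width, and hence unbounded supermodular degree,~\cite{CTZ}. Take edges $uc$, $ca_j$ and $a_jb_j$ for $j=1,\dots,k$, all of weight $1$, and $\ell>k$. Given $c,a_1,\dots,a_k$ and some of the $b_j$, the order $u$ adds value only if all $k$ of the $b_j$ are present. So the width is at least $k$.
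\end{remark}

\subsection{Stochastic Model}

Let the searchers draw independent and identically distributed types. A type specifies a searcher's bundles, with arbitrary correlation across opportunities. Assume that the value of a coalition depends only on its members' types, and does so symmetrically. Let $W_n<\infty$ be the expected block value with $n$ searchers.

\begin{corollary}
If ownership is exclusive and teams of bundles have at most $d$ members in every realization, then
$$\frac nd\,(W_n-W_{n-1})\le\mathbb E[U]\le n\,(W_n-W_{n-1}).$$
\end{corollary}
\begin{proof}
By symmetry, $\mathbb E[\mu_i]=W_n-W_{n-1}$. Take expectations in Corollary~\ref{box}.
\end{proof}

For fixed $d$ and $W_n>0$, the expected least revenue of the validator is therefore $(1-o(1))W_n$ if and only if $n(W_n-W_{n-1})/W_n\to0$.

\section{Multiple Concurrent Proposers}

Finally, replace the validator by two or more passive proposers, so that $\bar v(\emptyset)=0$. Following~\cite{MSSS}, assume that each proposer is dispensable: the searchers in $S$ obtain $\bar v(S)$ together with all proposers, or with all but one. With fewer proposers, they obtain some value between $0$ and $\bar v(S)$.

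\begin{proposition}
Let ownership be simple, and suppose that no team has between $d+1$ and $2d$ members. The core with dispensable proposers consists of the allocations in which every proposer receives $0$, $x(\mathcal S)=\bar v(\mathcal S)$, and $x(K)\ge\bar v(K)$ for all $K\subseteq\mathcal S$ with $|K|\le d$.
\end{proposition}
\begin{proof}
The players other than a given proposer can obtain the whole value, so each proposer receives $0$ in the core. The remaining conditions are $x(\mathcal S)=\bar v(\mathcal S)$ and $x(S)\ge\bar v(S)$ for all $S$. By Lemma~\ref{split} and Lemma~\ref{improve}(a) with $A=\emptyset$, it suffices to impose the inequalities for $|S|\le d$.
\end{proof}

For submodular values, this core is nonempty exactly when $\sum_i\bar v(\{i\})=\bar v(\mathcal S)$. Proposition~6 of~\cite{MSSS} asserts that it is empty whenever there are at least two searchers, and so needs to exclude this case. For instance, two searchers with separate opportunities can each keep their own value.

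\section{Conclusion}

The description of the core by individual marginal contributions is the first level of a hierarchy. When teams of searchers have at most $d$ members, groups of that size describe the core exactly, and this can be verified on groups of size at most $2d$. When teams of bundles have at most $d$ members and each bundle needs at most $r$ searchers, individual marginal contributions determine the core up to the optimal factor $dr$.

Proposition~\ref{shares} counts a searcher once for each of her bundles in a team. We do not know whether it suffices to count her only once. It would also be useful to measure the sizes of teams in bundle data, since they bound the error made by treating marginal contributions as attainable searcher profits.

\end{document}
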